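# Residual-Based Error Bounds for Nonlinear Equations Require the Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

For many linear differential equations, the error of a physics-informed neural network (PINN) can be bounded from the differential operator and the residual alone. This paper asks which nonlinear equations allow the same. We consider scalar evolution equations of any order and dimension that are polynomial in the unknown and its derivatives. We prove that if such an equation is nonlinear, and its error is bounded in $L^\infty$ or $L^1$ by a constant times the time-integrated residual, then it is degenerate parabolic of order at most two. This converse to the maximum principle is false for linear equations. It gives necessary and sufficient conditions for a bound to exist. For a constant-coefficient operator plus a polynomial term, we also decide when a pointwise bound of any form exists. When none does, one fixed small residual is compatible with arbitrarily large errors.

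## 1 Introduction

A neural network trained on a differential equation (DE) satisfies it only approximately. The residual of the network can be measured, but the quantity of interest is its error.

Liu, Huang and Protopapas [2023] converted residuals into error bounds for linear ordinary differential equations (ODEs) and first-order linear partial differential equations (PDEs). Their linear bounds use the differential operator and the residual and nothing else, so one formula serves every network, forcing function and initial condition. Their nonlinear bound is different: it also uses the values of the network, and it neglects the tail of a perturbation series. They name nonlinear equations as the main direction for further work.

Two classical nonlinear theories do give bounds of the first kind. Hamilton–Jacobi equations are stable in $L^\infty$, and scalar conservation laws are stable in $L^1$, with or without viscosity. Both theories rest on the maximum principle. Linear equations do not need that principle: $v_t+\Delta^2v=f$ violates it and has a residual bound in every $L^p$. One might therefore expect higher-order nonlinear equations to have bounds too, with larger constants.

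Our main result is that no scalar polynomial evolution equation does. **A nonlinear equation of this class with a residual bound in $L^\infty$ or $L^1$ must obey the maximum principle, however large the constant.** We assume nothing about order, dimension, type or solvability, and the nonlinear term may be arbitrarily small.

Section 2 fixes the notation. Sections 3 and 4 discuss the background and the closest results. Sections 5 and 6 state the theorems for ODEs and PDEs, and Section 7 applies them to standard equations. The proofs are in the appendices.

## 2 Symbols and Notations

The exact solution $v$ and the network solution $u$ satisfy
$$\mathcal Dv=f,\qquad \mathcal Du=f+r,$$
where $r$ is the residual. Time ranges over $[0,T]$ and space over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Functions are real and smooth unless stated otherwise. The norm $\|\cdot\|_p$ is taken in space with normalized measure, and $p'$ is the conjugate exponent.

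Our main class of operators is
$$\mathcal Dv=v_t-F[v],\qquad F[v]=F\big(t,x,(\partial^\alpha v)_{|\alpha|\le m}\big),\tag{1}$$
where $F(t,x,z)$ is a polynomial in $z=(z_\alpha)$ with smooth coefficients. We write $F_\alpha=\partial F/\partial z_\alpha$. The linearization at $v$ is $L_v=\sum_\alpha F_\alpha[v]\,\partial^\alpha$.

We call $F$ *nonlinear* at $(t,x)$ if $F(t,x,\cdot)$ has degree at least two. We say it is of *comparison type* at $(t,x)$ if $F(t,x,\cdot)$ involves no $z_\alpha$ with $|\alpha|\ge3$ and
$$\sum_{|\alpha|=2}F_\alpha(t,x,z)\,\xi^\alpha\ge0\quad\text{for all } z \text{ and all }\xi\in\mathbb R^d.$$
This is the usual condition for the maximum principle. It includes all first-order equations.

### 2.1 INITIAL AND BOUNDARY CONDITIONS

We assume that $u$ and $v$ have the same initial data. Every smooth $v$ is an exact solution for the forcing $f=\mathcal Dv$. Networks parametrized to match the initial data approximate every such $u$ with any finite number of derivatives [Hornik, 1991]. We therefore formulate bounds for all smooth pairs $u,v$.

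Periodicity is a convenience. The proof of the main theorem uses only errors supported in a small ball, so it applies under any boundary conditions.

### 2.2 ERROR AND ERROR BOUND

The error is $\eta=u-v$. We say that $\mathcal D$ has a *residual bound in $L^p$* if there are $C,\delta>0$ such that
$$\|\eta(t)\|_p\le C\int_0^t\|r(s)\|_p\,ds,\qquad 0\le t\le T,\tag{2}$$
for all pairs with $\sup|r|<\delta$. The basic example uses the integral operator of Liu et al. [2023]:
$$\|\eta(t)\|_p\le \mathcal I_\Lambda\|r\|_p(t):=\int_0^te^{\Lambda(t-s)}\|r(s)\|_p\,ds.\tag{3}$$

At the opposite extreme, we call $\mathcal D$ *blind* if some $r_0\in C_c^\infty(0,T)$ has the following property. For every small $\delta>0$ and every $M$, there is a pair $u,v$ on an interval $[0,t_1]\subset[0,T]$ with residual exactly $\delta r_0$ and $\sup|\eta|\ge M$. No finite function of the residual bounds the pointwise error of a blind operator.

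**Table 1: Overview of Results.**

| Result | Applicable to | Bound | Conclusion |
|---|---|---|---|
| Theorem 1 | ODE $\mathcal Lv-g(v)=f$ | Any form | Exact criterion |
| Theorem 2 | Every nonlinear PDE (1) | (2), $p$ large or near $1$ | Maximum principle is necessary |
| Theorem 3 | Every nonlinear PDE (1) | (2), $p=\infty$ | Exact criterion and best constant |
| Corollary 4 | Hamilton–Jacobi or divergence form | (2), $p=\infty$ or $1$ | Algebraic criterion |
| Theorem 5 | PDE $\mathcal Lv-g(v)=f$ | Pointwise, any form | Exact criterion |

## 3 LITERATURE REVIEW

Neural solvers for DEs were developed by Lagaris et al. [1998] and Raissi et al. [2019]. Mishra and Molinaro [2023] derived error estimates from stability inequalities, with constants that may depend on the solution. Wang et al. [2022] showed that the choice of residual norm matters for Hamilton–Jacobi–Bellman equations. Eiras et al. [2024] certified the residual over a whole domain.

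Hillebrecht and Unger [2022] bounded the error for nonlinear ODEs under a Lipschitz condition, and Huseynov et al. [2026] under a local one-sided Lipschitz condition. The general estimate of Mukherjee et al. [2026] takes a sup-norm stability inequality as a hypothesis. Qiu et al. [2026] proved that residual and error are equivalent near a stable solution branch. These nonlinear certificates rest on sufficient conditions. We are concerned with necessary ones.

## 4 EXISTING WORK

The sufficiency of the maximum principle is classical [Kruzhkov, 1970; Crandall et al., 1992].

The closest converses assume contraction or monotonicity. Crandall and Tartar [1980] showed that a map commuting with the addition of constants is an $L^\infty$ contraction exactly when it preserves order. They proved the same in $L^1$ for maps that conserve mass. Alvarez et al. [1993] and Biton [2001] showed that local, regular, order-preserving semigroups have degenerate elliptic generators of second order. Langer and Maz'ya [1999] showed that linear operators of order above two do not generate $L^p$ contractions for $p\ne2$; see also Cialdea and Maz'ya [2014].

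Contraction can be disproved by one small amplification. Inequality (2) allows any constant, so disproving it requires an amplification that can be repeated indefinitely.

Obstructions to every constant are known for dispersive equations and hyperbolic systems [Hörmander, 1960; Brenner, 1966; Rauch, 1986]. They are already present in one constant-coefficient linearization. Davies [1997] found higher-order elliptic operators with rough coefficients, in high dimension, whose semigroups are unbounded on some $L^p$. Our theorem must also treat equations, even in one dimension, all of whose constant-coefficient linearizations are stable. We know of no earlier result of this kind.

## 5 ERROR BOUND FOR ODE

Let $\mathcal L=\frac{d^n}{dt^n}+\sum_{j<n}a_j\frac{d^j}{dt^j}$ have real constant coefficients, and let $g$ be a real polynomial of degree at least two. The nonlinear class of Liu et al. [2023] is the case $g(v)=-\varepsilon v^k$.

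**Theorem 1.** *Let $\mathcal Dv=\mathcal Lv-g(v)$. If $n=1$ and $g'$ is bounded above, then (3) holds with $\Lambda=\sup g'-a_0$. In all other cases $\mathcal D$ is blind.*

The proof in Appendix A is elementary, and it shows how nonlinearity enters. The error solves a linear equation whose coefficients depend on $v$. Because the forcing is arbitrary, $v$ acts as a control on those coefficients.

## 6 ERROR BOUND FOR PDE

### 6.1 NECESSITY OF THE MAXIMUM PRINCIPLE

**Theorem 2 (main theorem).** *For every $m$ there is a number $p_m\in[2,\infty)$ with the following property. Suppose that the operator (1) has a residual bound in $L^p$, where $\max(p,p')>p_m$. Then $F$ is of comparison type at every point at which it is nonlinear.*

The cases $p=1$ and $p=\infty$ are always included. For $m\le3$ one can take $p_m=2$.

The proof in Appendix B has three steps.

1. If the conclusion fails, rescaling makes a constant-coefficient parabolic flow of order $k\ge4$ available to the error.
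2. Any polynomial nonlinearity also makes available, along one spatial direction, the flows of $\pm\partial^a(\rho\,\partial^b\,\cdot)$ for all $\rho\ge0$. The sign and the integers $a,b$ are fixed.
3. The second family can turn a peak into a jump, and the first flow overshoots at a jump. Repeating the two operations gives unbounded growth.

### 6.2 EXACT CRITERIA

When $F$ is of comparison type, let $U_v(t,s)$ be the solution operator of $\psi_t=L_v\psi$. Define
$$C_*=\sup_v\ \sup_{0\le s\le t\le T}\|U_v(t,s)1\|_\infty .$$
This is the largest amplification of a spatially constant error.

**Theorem 3.** *Let $F$ be nonlinear on a dense set of points. Then $\mathcal D$ has a residual bound in $L^\infty$ if and only if $F$ is everywhere of comparison type and $C_*<\infty$. In that case $C_*$ is the best constant in (2), and (2) holds for residuals of every size.*

For two large classes the criterion is algebraic.

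**Corollary 4.** *Let $F$ be nonlinear with constant coefficients. Assume one of the following, where $H$ and $g$ are polynomial and the order is arbitrary:*

- *(a) $p=\infty$ and $F[v]=H[v]+g(v)$, where $H$ involves only derivatives of $v$ of positive order;*
- *(b) $p=1$ and $F[v]=\operatorname{div}H[v]+g(v)$.*

*Then $\mathcal D$ has a residual bound in $L^p$ if and only if $F$ is of comparison type and $\Lambda=\sup g'<\infty$. In that case (3) holds.*

In particular, when $g=0$, a bound with any constant implies the bound with constant one.

### 6.3 BOUNDS OF ARBITRARY FORM

For the PDE version of Section 5, no assumption on the form of the bound is needed. Let $\mathcal L=\partial_t^n-\sum_{j<n}P_j\partial_t^j$, where the $P_j$ are spatial differential operators with real constant coefficients.

**Theorem 5.** *Let $\mathcal Dv=\mathcal Lv-g(v)$, where $g$ is a polynomial of degree at least two. If $n=1$, $P_0$ is of comparison type and $g'$ is bounded above, then (3) holds for $p=\infty$ and some $\Lambda$. In all other cases $\mathcal D$ is blind.*

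Appendix C proves Theorem 3 and Corollary 4, and Appendix D proves Theorem 5.

## 7 RELEVANT EXAMPLES

### 7.1 DUFFING EQUATION

The operator $v''+3v'+2v+\varepsilon v^3$, used in the experiments of Liu et al. [2023], is blind for every $\varepsilon\ne0$. Their nonlinear algorithm uses information beyond the residual, and by Theorem 1 every valid algorithm must.

### 7.2 STANDARD PDEs

Corollary 4 recovers the familiar bounds for the Allen–Cahn and viscous Hamilton–Jacobi equations in $L^\infty$, and for the Burgers equation in $L^1$. Theorem 2 excludes (2) in both norms for the Korteweg–de Vries, Kuramoto–Sivashinsky and Cahn–Hilliard equations.

For the Swift–Hohenberg equation, $F[v]=-(1+\Delta)^2v+\Lambda v-v^3$, the energy estimate gives (3) in $L^2$. Its pointwise error is nevertheless not bounded by any function of the residual, by Theorem 5.

### 7.3 ROLE OF THE HYPOTHESES

The last example shows that Theorem 2 fails for $p=2$.

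The operator $F[v]=-\Delta^2v$ has a residual bound in every $L^p$, since its kernels are bounded in $L^1$. By Gronwall's inequality, so does $-\Delta^2v+\sin v$. Thus neither "nonlinear" nor "polynomial" can be dropped.

The integral in (2) also matters. For $F[v]=-v_{xxxx}-(v_{xxx}^3)_x$, the error solves $\eta_t=-(\rho\,\eta_{xxx})_x+r$ with $\rho\ge1$. Testing with $-\eta_{xx}$ gives $\frac{d}{dt}\|\eta_x\|_2^2\le\frac12\|r\|_2^2$, and the mean of $\eta$ is the time integral of the mean of $r$. Hence the space-time $L^2$ norm of $r$ bounds $\sup|\eta|$, although (2) fails for $p=\infty$. So the conclusion "blind" of Theorem 5 does not extend to all operators (1).

## 8 CONCLUSION AND FUTURE WORK

Among scalar polynomial evolution equations, only linear equations and equations with a maximum principle can have a residual bound (2) in $L^\infty$ or $L^1$. For any other equation, a certificate must use a different norm or form, or it must use further information such as the network's values or the forcing.

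We have not determined the best $p_m$ or classified the equations with a bound in $L^2$. Outside the classes of Corollary 4, we have not reduced $C_*<\infty$ to an algebraic condition. Systems also remain open.

## A PROOF OF PROPOSITIONS IN SECTION 5

Put $\Gamma(v,\eta)=\int_0^1g'(v+\theta\eta)\,d\theta$. The error equation is
$$\mathcal L\eta=\Gamma(v,\eta)\,\eta+r.$$
If $n=1$ and $g'$ is bounded above, an integrating factor gives (3). We now treat the other cases.

### A.1 THE SOLUTION AS A CONTROL

Let $\varsigma=1$ if $g'$ is unbounded above, and $\varsigma=-1$ otherwise.

**Proposition A.** *There is a continuous $\beta:\mathbb R\to\mathbb R$ with the following property. If smooth functions $\eta,W$ satisfy $\mathcal L\eta=W\eta+r$ and $\varsigma W>\beta(\eta)$, then $\eta$ and $r$ are the error and residual of a smooth pair $u,v$.*

**Proof.** The polynomial $\varsigma g'$ tends to $+\infty$ at one end of the line. We treat the positive end, the other being symmetric. Choose $v_0$ with $\varsigma g''>0$ on $[v_0,\infty)$, and put $\beta(\eta)=\varsigma\Gamma(v_0+|\eta|,\eta)$.

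On the half-line $v>v_0+|\eta|$, the function $\varsigma\Gamma(\cdot,\eta)$ has positive derivative and range $(\beta(\eta),\infty)$. The implicit function theorem gives a smooth $v$ with $\Gamma(v,\eta)=W$. Set $u=v+\eta$. ∎

The proof is pointwise, so it also applies to functions of $(t,x)$. Write $\beta_M=\max_{|\eta|\le M}|\beta(\eta)|$.

### A.2 PROOF OF THEOREM 1

Fix a constant $W_1$ with $\varsigma W_1>\beta_1$. Let $\eta_1$ solve $\mathcal L\eta_1=W_1\eta_1$ with Cauchy data $(1,0,\dots,0)$ at $T/2$. Take a smooth $\chi$ that vanishes near $0$ and equals $1$ for $t\ge T/4$. On $[0,T/2]$ set
$$\eta=\delta\chi\eta_1,\qquad W=W_1,\qquad r_0=(\mathcal L-W_1)(\chi\eta_1).\tag{4}$$
For small $\delta$ we have $|\eta|<1$. The residual is $\delta r_0$, and it vanishes for $t\ge T/4$.

Let $M\ge1$. After $T/2$, take $W=\varsigma\lambda^n\omega(s)$, where $s=\lambda(t-T/2)$ and $\omega\ge1$ is piecewise constant. As $\lambda\to\infty$, the solution converges on bounded $s$-intervals to the solution of
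$$y^{(n)}=\varsigma\omega y,\qquad (y,y',\dots)(0)=(\delta,0,\dots,0).$$

If $\varsigma=1$ or $n\ge3$, take $\omega=1$. Then $y=\frac\delta n\sum_{\mu^n=\varsigma}e^{\mu s}$ is unbounded. If $\varsigma=-1$ and $n=2$, use parametric resonance: alternate $\omega=4$ for time $\pi/4$ with $\omega=1$ for time $\pi/2$. Each cycle sends $(y,0)$ to $(-2y,0)$.

So $|\eta|$ exceeds $M$ before time $T$ for some $\lambda$ with $\lambda^n>\beta_M$. This persists when the finitely many jumps of $W$ are smoothed monotonically over short intervals, with $|\eta|<1$ during the first transition. Stop at the first time $|\eta|=M$ and apply Proposition A. ∎

## B PROOF OF PROPOSITIONS IN SECTION 6.1

Assume (2) with $p\ne2$. Apply it to $u=v+\epsilon\eta$, divide by $\epsilon$, and let $\epsilon\to0$. Then smooth any jumps in time over short intervals. This gives
$$\|\eta(t)\|_p\le C\Big(\int_0^t\|\eta_t-L_v\eta\|_p+\sum\|\text{jumps of }\eta\|_p\Big)\tag{5}$$
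whenever $v,\eta$ are piecewise smooth in time and $\eta$ starts from $0$. Only (5) is used below.

### B.1 FREE OPERATORS

The linearized equations need not be solvable, so we keep track of approximate solutions. A *cost* on $C^\infty(\mathbb T^d)$ is a function $c(\phi,\psi)\ge0$, not necessarily symmetric, that satisfies the triangle inequality and
$$c(\phi,\psi)\le\|\psi-\phi\|_p,\qquad \|\psi\|_p\le C\,c(0,\psi).\tag{6}$$
A linear differential operator $E$ with smooth real coefficients is *free* if every smooth path $\eta$ satisfies
$$c(\eta(0),\eta(S))\le\int_0^S\|\partial_s\eta-E\eta\|_p\,ds.\tag{7}$$
If $\psi$ is reached from $\phi$ by following exact solutions of finitely many free operators, then $c(\phi,\psi)=0$. Hence
$$\|\psi\|_p\le C\|\phi\|_p.\tag{8}$$

The next proposition adapts the product formula of Chernoff [1968] and the enlargement technique of Jurdjevic and Kupka [1981].

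**Proposition B.1.** *Suppose that, along a sequence $h\to0$, we have $c(\phi,\phi+hE\phi)=o(h)$ uniformly on bounded sets of trigonometric polynomials of bounded degree. Then $E$ is free. Moreover, free operators are closed under positive multiples, sums, and uniform limits of coefficients at bounded order.*

**Proof.** By Fourier truncation and (6), it suffices to prove (7) for paths of trigonometric polynomials of bounded degree. For such a path,
$$c(\eta(s),\eta(s+h))\le o(h)+\|\eta(s+h)-\eta(s)-hE\eta(s)\|_p\le o(h)+\int_s^{s+h}\|\partial_s\eta-E\eta\|_p .$$
Sum over consecutive steps and let $h\to0$. The last incomplete step costs $O(h)$.

Multiples follow by rescaling time, and limits follow directly from (7). If $E$ and $E'$ are free, straight paths from $\phi$ to $\phi+hE\phi$ and then to $\phi+h(E+E')\phi$ cost $O(h^2)$. So $E+E'$ is free. ∎

For $e\in\mathbb Z^d\setminus\{0\}$, the map $\psi\mapsto\psi(e\cdot x)$ preserves $L^p$ norms. A cost on $\mathbb T^d$ therefore induces a cost on the circle, its *restriction along $e$*.

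### B.2 RESCALING

Suppose the conclusion of Theorem 2 fails. The points at which $F$ is nonlinear and not of comparison type form a nonempty open set. Among those with $0<t<T$, choose one at which $F$ has the most nonzero coefficients. After a translation it is $(t_0,0)$. No further monomials occur near this point.

Let $k\ge2$ be the differential order and $\nu\ge2$ the degree of $F(t_0,0,\cdot)$. The *weight* of a monomial $\prod_i z_{\alpha_i}$ is $\sum_i|\alpha_i|$. Let $w$ be the largest weight among the terms of degree $\nu$, and let $G$ be the sum of the terms of degree $\nu$ and weight $w$. Let $k'\le k$ be the order of $G$. For a jet $z$ and a smooth $\phi$, put
$$P_z=\sum_{|\alpha|=k}F_\alpha(t_0,0,z)\partial^\alpha,\qquad G'_\phi=\sum_\alpha G_\alpha[\phi]\partial^\alpha,\qquad P^G_z=\sum_{|\alpha|=k'}G_\alpha(z)\partial^\alpha.$$

**Proposition B.2.** *There is a cost for which all $P_z$, all $P_z^G$, and all $G'_\phi$ with periodic $\phi$ are free.*

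**Proof.** A *chain* is a finite sequence of jumps and smooth paths. A jump is charged its $L^p$ norm. A path is assigned one of the listed operators $E$ and is charged the right side of (7). Let $c(\phi,\psi)$ be the infimum of the charges of chains from $\phi$ to $\psi$. Only the second inequality in (6) needs proof.

Fix a chain from $0$ to $\psi$, written in variables $(s,y)$. Take a cutoff $0\le\chi\le1$ supported in the unit ball and equal to $1$ near $0$, and put $\chi_R=\chi(\cdot/R)$. Multiply the chain by $\chi_R$, substitute $y=x/\ell$ with $\ell$ small, and start it at time $t_0$.

Run each path with $dt=\tau\,ds$ and with the following background $v$ near $x=0$. Here $A=e^{1/\ell}$, $\pi_z$ is a polynomial with jet $z$ at $0$, and $\frac m{m+1}<\vartheta<1$.

| $E$ | $v$ | $\tau$ |
|---|---|---|
| $P_z$ | $\pi_z(x)$ | $\ell^k$ |
| $G'_\phi$ | $A\,\phi(x/\ell)$ | $A^{1-\nu}\ell^{w}$ |
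| $P_z^G$ | $A\,\pi_z(x/\ell^\vartheta)$ | $A^{1-\nu}\ell^{\vartheta w+(1-\vartheta)k'}$ |

As $\ell\to0$, the total duration tends to zero. Also, the coefficients of $\tau L_v$ in the variable $y$ converge to those of $E$, uniformly for $|y|\le R$. This is clear in the first row.

For the other rows, consider a monomial of degree $\nu_1$ and weight $w_1$. Its contribution to the coefficient of $\partial_y^\alpha$ in $L_v$ carries the factor $A^{\nu_1-1}\ell^{-w_1}$ in the second row. In the third row the factor is $A^{\nu_1-1}\ell^{-\vartheta w_1-(1-\vartheta)|\alpha|}$. Since $A$ dominates all powers of $1/\ell$ and $\vartheta>(1-\vartheta)m$, only the stated terms survive.

Apply (5), cancel the common scaling factor of the norms, and let $\ell\to0$. With norms in $L^p(\mathbb R^d)$, we obtain
$$\|\chi_R\psi\|\le C\Big(\sum\|\chi_R\cdot\text{jump}\|+\sum\int\|\chi_R\partial_s\eta-E(\chi_R\eta)\|\,ds\Big).$$
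The commutator $[E,\chi_R]\eta$ is $O(1/R)$ and is supported in $|y|\le R$. For continuous periodic $\zeta$, we have $\|\chi_R\zeta\|/\|\chi_R\|\to\|\zeta\|_p$. Dividing by $\|\chi_R\|$ and letting $R\to\infty$ proves (6). ∎

### B.3 CONSTANT COEFFICIENTS

The next fact is classical [Hörmander, 1960]. We prove it using the rational-time formula for periodic dispersion; see Olver [2010].

**Proposition B.3.** *Let $P\ne0$ be a free constant-coefficient operator, homogeneous of order $j\ge2$. Then $j$ is even and $P(i\xi)\le0$ for all real $\xi$.*

**Proof.** If $j$ is even and $P(i\xi)>0$ somewhere, then $P(ie)>0$ for an integer vector $e$. The growth of $\cos(e\cdot x)$ contradicts (8).

If $j$ is odd, restrict along an $e$ with $P(e)\ne0$. Let $N>j$ be prime. At time $2\pi/(N|P(e)|)$, the solution operator has the $N$-periodic multiplier $n\mapsto\exp(\pm2\pi i n^j/N)$. It is therefore a linear combination of the translations by multiples of $2\pi/N$.

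Its coefficient vector $\mathbf c$ satisfies $\|\mathbf c\|_{\ell^2}=1$. By Weil [1948], a complete exponential sum modulo $N$ with a polynomial phase of degree $j$ has modulus at most $(j-1)\sqrt N$. Hence $\|\mathbf c\|_{\ell^\infty}\le(j-1)N^{-1/2}$. It follows that $\|\mathbf c\|_{\ell^p}$ tends to $\infty$ if $p<2$ and to $0$ if $p>2$.

The operator multiplies the norm of a narrow bump by $\|\mathbf c\|_{\ell^p}$, which contradicts (8) for $p<2$. Its inverse has the same form. For $p>2$, start from the inverse image of a narrow bump. ∎

If $k=2$, Proposition B.3 shows that $F$ is of comparison type at $(t_0,0)$, contrary to our choice. So $k\ge4$ is even. This already proves Theorem 2 for $m\le3$. From now on, fix a nonzero $P=P_z$. It satisfies $P(i\xi)\le0$.

### B.4 NORMAL FORM OF THE NONLINEARITY

**Proposition B.4.** *There are integers $a,b\ge0$, a real $\mu\ne0$ and a cost on the circle for which the operators*
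$$-(-\partial^2)^{k/2}\qquad\text{and}\qquad E_\rho=\mu\,\partial^a(\rho\,\partial^b\,\cdot)\quad\text{for all smooth }\rho\ge0$$
*are free.*

**Proof.** Choose $\phi_0$ supported in the unit ball whose jet $z$ at $0$ has $P_z^G\ne0$. Then $Q=G'_{\phi_0}=\sum q_\alpha\partial^\alpha$ has order $k'$. Its coefficients have compact support because $\nu\ge2$.

For $\lambda\ge1$, regard $\phi_0(\lambda(x-x'))$ as a function on the torus. Integrate the corresponding operators $G'$ against $\lambda^{d-w}\rho(x')\,dx'$. By Proposition B.1, the resulting operator
$$Q^\lambda_\rho=\sum_\alpha\lambda^{-|\alpha|}\Big(\int q_\alpha(y)\,\rho(x-y/\lambda)\,dy\Big)\partial^\alpha$$
is free for every smooth $\rho\ge0$. It is linear in $\rho$, and
$$Q^\lambda_{\exp(i\zeta\cdot x)}\,e^{i\xi\cdot x}=\sigma\Big(\frac{\xi+\zeta}\lambda,\frac\xi\lambda\Big)e^{i(\xi+\zeta)\cdot x},\qquad \sigma(\theta,\xi):=\int_{\mathbb R^d} e^{-i\theta\cdot y}\,Qe^{i\xi\cdot y}\,dy.\tag{9}$$

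The function $\sigma$ is entire and nonzero. Let $a$ be the least degree in $\theta$, and $b$ the least degree in $\xi$, among the monomials of its Taylor series. Then
$$\sigma(\theta,\xi)=O(|\theta|^a|\xi|^b)\quad\text{on bounded sets.}\tag{10}$$
The operator $Q$ annihilates all polynomials of degree below $b$, and its adjoint annihilates all those of degree below $a$. Hence $a,b\le k'$. Let $\sigma_0$ be the part of $\sigma$ of bidegree $(a,b)$, which may be zero.

In both cases below we restrict along an $e$ with $P(ie)<0$. This makes $-(-\partial^2)^{k/2}$ free. We identify functions on the circle with functions of $e\cdot x$.

*Case 1: $\sigma_0(\xi,\xi)\not\equiv0$.* Choose $e$ so that also $\sigma_0(e,e)\ne0$. Let $\rho\ge0$ be a trigonometric polynomial on the circle. By (9), $\lambda^{a+b}Q^\lambda_\rho\to E_\rho$ on trigonometric polynomials, with $\mu=i^{-a-b}\sigma_0(e,e)$. This number is real because the operators are real.

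Using the path $\phi+sE_\rho\phi$ and letting $\lambda\to\infty$ gives $c(\phi,\phi+hE_\rho\phi)=O(h^2)$. So $E_\rho$ is free. General $\rho$ follow by approximation.

*Case 2: $\sigma_0(\xi,\xi)\equiv0$.* Here we produce $E_\rho$ as a second-order effect of fast oscillations, as in the theory of eddy diffusivity [Majda and Kramer, 1999].

We have $\sigma(\xi,\xi)=O(|\xi|^{a+b+1})$ near $0$. We claim that
$$a+b\le k-1.\tag{11}$$
If $k'\le1$, then $a+b\le2$ and (11) holds. If $k'\ge2$, the polynomial $\sigma(\xi,\xi)=\sum(i\xi)^\alpha\int q_\alpha$ has top part $\int P^G_{z(y)}(i\xi)\,dy$, where $z(y)$ is the jet of $\phi_0$. By Proposition B.3 the integrand is nonpositive, so this part is nonzero. Thus $a+b+1\le k'\le k$, which proves (11).

Let $\sigma_{\rm in}$ be the part of $\sigma$ of degree $b$ in $\xi$, and $\sigma_{\rm out}$ the part of degree $a$ in $\theta$. Both are nonzero entire functions. Choose $\omega\in\mathbb Q^d$ and $e\in\mathbb Z^d$ with
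$$P(i\omega)<0,\qquad P(ie)<0,\qquad \mu_0:=i^{-a-b}\,\sigma_{\rm out}(e,\omega)\,\sigma_{\rm in}(\omega,e)\ne0.$$
Let $\lambda\to\infty$ through values with $\lambda\omega\in\mathbb Z^d$.

Fix a real trigonometric polynomial $A$ on the circle with $|A|\le1$, and a sign $\varsigma$. Put $X_0=Q_1^\lambda$ and $X_\pm=Q^\lambda_{A\exp(\pm i\lambda\omega\cdot x)}$. The operators
$$Y_1=X_0+\tfrac12(X_++X_-),\qquad Y_2=X_0+\tfrac{\varsigma}{2i}(X_+-X_-)$$
are free, since they correspond to $\rho=1+A\cos(\lambda\omega\cdot x)$ and $\rho=1+\varsigma A\sin(\lambda\omega\cdot x)$. Set
$$\tau=\lambda^{-1/4},\qquad h=\tau^2\lambda^{-a-b},\qquad J=4(a+b)+2,\qquad \mathcal T(Z)=\sum_{j=0}^J\frac{Z^j}{j!}.$$

Let $\phi$ range over a bounded set of real trigonometric polynomials of bounded degree on the circle. All estimates below are uniform in $\phi$. By (9), a word of bounded length in $X_0,X_\pm$ sends $\phi$ to a sum of modes with bounded coefficients. Their frequencies are $j\lambda\omega+ne$ with bounded integers $j,n$. Call a mode *slow* if $j=0$ and *fast* otherwise.

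Follow the path $\mathcal T(sY_1)\phi$ for time $\tau$, and then the corresponding path for $Y_2$. This costs $O(\tau^{J+1})=o(h)$ and ends at $\psi=\mathcal T(\tau Y_2)\mathcal T(\tau Y_1)\phi$. We compute the slow part of $\psi$ by word length.

- Words of length one contribute $2\tau X_0\phi=O(\tau\lambda^{-a-b-1})=o(h)$.
- In a longer word, the first operator applied has a slow input and the last has a slow output. By (10), they give factors $O(\lambda^{-b})$ and $O(\lambda^{-a})$. So words of length at least three contribute $O(\tau^3\lambda^{-a-b})=o(h)$.
- The words of length two are $\tau^2(\frac12Y_1^2+\frac12Y_2^2+Y_2Y_1)\phi$. Their $X_0^2$ terms are $o(h)$. The rest of their slow part is
$$\frac{\tau^2}4\big[(1+i\varsigma)X_-X_++(1-i\varsigma)X_+X_-\big]\phi=\frac{\tau^2}2\operatorname{Re}\big[(1+i\varsigma)X_-X_+\phi\big].$$

To evaluate the last expression, take the mode $n$ of $\phi$ and the modes $n_1,n_2$ of the two factors $A$. By (9), the two operators multiply by
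$$\lambda^{-b}\big(n^b\sigma_{\rm in}(\omega,e)+O(\lambda^{-1})\big)\quad\text{and}\quad\lambda^{-a}\big((n+n_1+n_2)^a\sigma_{\rm out}(e,\omega)+O(\lambda^{-1})\big).$$
Therefore $X_-X_+\phi=\lambda^{-a-b}\big(\mu_0\,\partial^a(A^2\partial^b\phi)+O(\lambda^{-1})\big)$. Choose $\varsigma$ so that $\mu=\frac12\operatorname{Re}((1+i\varsigma)\mu_0)\ne0$. Then the slow part of $\psi$ is $\phi+hE_{A^2}\phi+o(h)$.

Finally, follow the exact flow of $P$ for time $\lambda^{1/4-k}$, at no cost. Since $P(i\omega)<0$, the fast modes become $O(\exp(-c_0\lambda^{1/4}))$ for some $c_0>0$. The slow modes change by $O(\lambda^{1/4-k})$, which is $o(h)$ by (11).

Hence $c(\phi,\phi+hE_{A^2}\phi)=o(h)$, and $E_{A^2}$ is free. Positive multiples of such squares $A^2$ approximate every smooth $\rho\ge0$ in $C^\infty$, as one sees by approximating $\sqrt{\rho+\epsilon}$. ∎

### B.5 UNBOUNDED AMPLIFICATION

It remains to show that Proposition B.4 contradicts (8) when $\max(p,p')$ is large.

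The flow of $-(-\partial^2)^{k/2}$ at time $\ell^k$ is
$$K_\ell\psi(x)=\int_{\mathbb R}\kappa(y)\,\psi(x-\ell y)\,dy,\qquad\hat\kappa(\xi)=e^{-\xi^k}.$$
The kernel $\kappa$ is an even Schwartz function of mass one. Its second moment vanishes because $k\ge4$. With $H(y)=\int_{-\infty}^y\kappa$, this says that $\int_0^\infty y\,(1-H(y))\,dy=0$. Since $H(0)=\frac12$, there is a point $y_*$ with
$$\gamma:=H(y_*)>1 .$$
This is the Gibbs overshoot of the flow. Put $\gamma_1=(1+\gamma)/2$.

Proposition B.3, applied with $\rho=1$, excludes odd $a+b\ge3$. If $a+b=2n$, it lets us normalize $\mu=-(-1)^n$. For $n=0$ the same sign is forced by (8).

The operators $E_\rho$ and their adjoints now generate flows on smooth functions. This holds for $\rho\ge0$ if $a+b=1$, and for $\rho>0$ otherwise. By (8), all finite products of the flows of $E_\rho$ and the $K_\ell$ have $L^p$ operator norm at most $C$. Taking adjoints preserves this statement, while exchanging $a$ with $b$ and $p$ with $p'$.

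#### B.5.1 The case $a+b=1$

By duality, assume $E_\rho=\pm\rho\,\partial$. Given a nonconstant $\psi$, let $\rho$ vanish exactly at one maximum point and one minimum point of $\psi$. As time tends to infinity, the flow takes $\psi$, in $L^1$, to a step function with values $\max\psi$ and $\min\psi$.

Apply $K_\ell$ to this step function and let $\ell\to0$. At offset $\ell y_*$ from the upward jump, the value tends to $\min\psi+\gamma\operatorname{osc}\psi$. In the middle of the lower arc it tends to $\min\psi$. So a long flow followed by a suitable $K_\ell$ multiplies the oscillation by at least $\gamma_1$.

Iterating makes the supremum arbitrarily large. A last flow, with $\rho$ vanishing only at a point of largest modulus, brings the $L^p$ norm as close as we like to the supremum. This is a contradiction.

#### B.5.2 The case $a+b=2n$

By duality, assume $a\ge b$. If $a=b$, assume also that $p\ge p'$. Put
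$$S_\rho=-(-1)^n\partial^n(\rho\,\partial^n\,\cdot).$$
Let $\mathcal V$ be the set of finite products of the $K_\ell$ and the flows of $S_\rho$ with $\rho>0$. These are $L^2$ contractions.

Since $E_\rho\partial^{a-n}=\partial^{a-n}S_\rho$, we have
$$\|\partial^{a-n}V\zeta\|_p\le C\|\partial^{a-n}\zeta\|_p\qquad(V\in\mathcal V).$$
If $a>n$, Sobolev embedding on the circle turns this into a bound on $\|V\zeta\|_\infty$. Set $q=\infty$ if $a>n$, and $q=p$ if $a=n$. In both cases:

$(*)$ *For every smooth $\zeta_0$, the $L^2$ closure $\mathcal O$ of $\mathcal V\zeta_0$ is bounded in $L^q$.*

*Creating a jump.* Let $I$ be an open half-circle. Let $\Pi_I$ be the orthogonal projection onto the functions that agree on $I$ with a polynomial of degree below $n$ (zero if $n=0$). It leaves values outside $I$ unchanged. We claim that $\Pi_I$ preserves $\mathcal O$.

Take a smooth $\rho_0\ge0$ that is positive exactly on $I$. Put $\rho_\epsilon=\rho_0/\epsilon+\epsilon$ and $V_\epsilon=\exp(S_{\rho_\epsilon})$. If $\zeta$ is smooth and in the range of $\Pi_I$, the spectral theorem gives
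$$\|V_\epsilon\zeta-\zeta\|_2^2\le\langle-S_{\rho_\epsilon}\zeta,\zeta\rangle=\epsilon\|\partial^n\zeta\|_2^2.$$
If instead $\zeta=\partial^n\varphi$ with $\varphi\in C_c^\infty(I)$, then
$$\|V_\epsilon\zeta\|_2^2=|\langle\varphi,\partial^nV_\epsilon^2\zeta\rangle|\le\|\rho_\epsilon^{-1/2}\varphi\|_2\,\langle-S_{\rho_\epsilon}V_\epsilon^2\zeta,V_\epsilon^2\zeta\rangle^{1/2}\le\|\rho_\epsilon^{-1/2}\varphi\|_2\,\|\zeta\|_2=O(\sqrt\epsilon).$$
These two classes are dense in the range and the kernel of $\Pi_I$, respectively. So $V_\epsilon\to\Pi_I$ strongly, which proves the claim.

By equivalence of norms on polynomials, there is a constant $B$ such that $|\Pi_I\zeta|\le B$ on $I$ whenever $\|\zeta\|_2\le1$.

*Iteration.* Put $D=\max(1,\|\kappa'\|_{L^1})$. Choose $\epsilon_0\in(0,1)$, depending only on $k$, with
$$D\epsilon_0\int|\kappa(y)|\,|y-y_*|\,dy\le\frac{\gamma-1}4 .$$
Choose a smooth $\zeta_0$ with $\|\zeta_0\|_2\le1$ such that $M_0=\|\zeta_0\|_\infty>0$ satisfies $M_0\ge B$ and $B\|\kappa\|_{L^1}\le\frac{\gamma-1}4M_0$. Choose $\ell_0\le1$ with $\|\zeta_0'\|_\infty\le DM_0/\ell_0$, and let $\ell_j=\epsilon_0^j\ell_0$.

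We construct smooth $\zeta_j\in\mathcal O$, with $M_j=\|\zeta_j\|_\infty$, such that
$$\|\zeta_j'\|_\infty\le DM_j/\ell_j,\qquad M_{j+1}\ge\gamma_1M_j.\tag{12}$$
Suppose $\zeta_j(x_0)=M_j$; the case $\zeta_j(x_0)=-M_j$ is symmetric. Put $\varphi=\Pi_{(x_0-\pi,x_0)}\zeta_j$ and $\zeta_{j+1}=K_{\ell_{j+1}}\varphi$. Then $\|\varphi\|_\infty\le M_j$. Checking the ranges $-\pi<x<0$, $0<x<\pi$ and $|x|>\pi$ separately gives
$$|\varphi(x_0+x)-M_j\mathbf 1_{x>0}|\le B+DM_j|x|/\ell_j\quad\text{for almost all }x\in\mathbb R.$$
Integrating against $\kappa$, we get
$$\zeta_{j+1}(x_0+\ell_{j+1}y_*)\ge\gamma M_j-B\|\kappa\|_{L^1}-\tfrac{\gamma-1}4M_j\ge\gamma_1M_j.$$
Also $\|\zeta_{j+1}'\|_\infty\le DM_j/\ell_{j+1}\le DM_{j+1}/\ell_{j+1}$. This proves (12).

By (12), $|\zeta_j|\ge M_j/2$ on an interval of length $\ell_j/D$. So $\|\zeta_j\|_q$ is at least a positive constant times $(\gamma_1\epsilon_0^{1/q})^j$. This contradicts $(*)$ whenever
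$$q>\frac{\log(1/\epsilon_0)}{\log\gamma_1}.$$
Let $p_m$ be the largest of $2$ and these thresholds over even $k$ with $4\le k\le m$. This completes the proof of Theorem 2. ∎

## C PROOF OF PROPOSITIONS IN SECTION 6.2

We use the following classical fact [Oleinik and Radkevich, 1973]. A linear degenerate parabolic equation of second order, with smooth periodic coefficients and data, has a unique smooth solution. Its solution operator preserves order and satisfies Duhamel's formula.

For any pair $u,v$, the error solves
$$\eta_t=\bar L\eta+r,\qquad\bar L=\int_0^1L_{v+\theta\eta}\,d\theta .$$

### C.1 PROOF OF THEOREM 3

Assume (2). Theorem 2 and continuity show that $F$ is everywhere of comparison type. Apply (5) to a jump from $0$ to $1$ at time $s$, followed by the exact linear flow. This gives $C_*\le C$.

Conversely, assume comparison type and $C_*<\infty$. Order preservation gives $\|U_v(t,s)\|_{L^\infty\to L^\infty}\le C_*$. By Duhamel's formula, (5) holds with constant $C_*$.

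Given $u$ and $v$, let $\{\cdot\}$ denote the fractional part and put
$$v_N=v+\{Nt\}\eta,\qquad \eta_N=\eta+\int_0^t(L_{v_N}-\bar L)\eta\,ds.$$
By averaging, $\eta_N\to\eta$ uniformly with all spatial derivatives. Hence
$$\partial_t\eta_N-L_{v_N}\eta_N=r-L_{v_N}(\eta_N-\eta)\to r$$
uniformly. Applying (5) to $(v_N,\eta_N)$ and letting $N\to\infty$ gives (2) with constant $C_*$. ∎

### C.2 PROOF OF COROLLARY 4

Comparison type is necessary by Theorem 2. For a constant background $v\equiv z_0$, the function $e^{g'(z_0)t}$ solves the linearized equation in both cases. So (5) forces $\sup g'<\infty$.

For sufficiency in case (a), we have $\bar L1=\Gamma(v,\eta)\le\Lambda$, and the maximum principle gives (3).

In case (b), we have $\int\bar L\psi=\int\Gamma(v,\eta)\psi$ for every $\psi$. Put $\psi=\sqrt{\eta^2+\epsilon^2}$. Convexity and degenerate ellipticity give $\psi_t\le\bar L\psi+|r|+O(\epsilon)$. Integrate in space, apply Gronwall's inequality, and let $\epsilon\to0$. ∎

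## D PROOF OF PROPOSITIONS IN SECTION 6.3

The positive case of Theorem 5 follows from Corollary 4(a). If $n\ge2$ or $g'$ is unbounded above, apply Theorem 1 to functions independent of $x$.

In the remaining case, $\varsigma=-1$ and $\mathcal L=\partial_t-P$, where $P$ is not of comparison type. Restricting to functions of $e\cdot x$ for a suitable integer vector $e$, we may assume $d=1$. The leading term of $P$ is then $c\,\partial^k$, where either $k\ge3$ and $c\ne0$, or $k=2$ and $c<0$.

Use (4) up to time $T/2$, at which $\eta\equiv\delta$. By Proposition A with $W=\mathcal L\eta/\eta$, it suffices to continue $\eta$ as a positive function that reaches height $M$ and satisfies
$$\eta_t-P\eta+\beta(\eta)\eta<0.\tag{13}$$
A continuous, piecewise smooth path is enough, provided (13) holds for both one-sided time derivatives. Indeed, (13) is strict and linear in $\eta_t$, so it survives smoothing the corners in time.

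*The profile.* If $k=2$, let $\Phi(y)=(1+y^2)^{-1}$. If $k\ge3$, add $b\,y^k\chi(y/\epsilon)$, where $\chi$ is a compactly supported cutoff equal to $1$ near $0$. Choose $b$ so that $c\,\Phi^{(k)}(0)>0$, and then choose $\epsilon$ small. In both cases,
$$\Phi>0,\qquad\Phi(0)=1,\qquad y\Phi'<0\ \ (y\ne0),\qquad c\,\Phi^{(k)}(0)>0.$$
Every ratio $\Phi^{(j)}/\Phi$ is bounded. Outside any neighborhood of $0$, the ratio $-y\Phi'/\Phi$ is bounded below by a positive constant. Hence there are $\alpha,B>0$ with
$$c\,\Phi^{(k)}-By\Phi'\ge3\alpha\Phi\quad\text{on }\mathbb R.$$

*A growing peak.* Solve $\dot\ell=-B\ell^{1-k}$ from a small value $\ell_0$, and put $h=\frac\delta3(\ell_0/\ell)^{\alpha/B}$. Define
$$\zeta(t,x)=h\sum_{j\in\mathbb Z}\Phi\Big(\frac{x+2\pi j}{\ell}\Big).$$
Applying $\partial_t-P$ to each summand gives
$$h\ell^{-k}\big(\alpha\Phi+By\Phi'-c\,\Phi^{(k)}+O(\ell)\Phi\big).$$
So for small $\ell_0$ we have $\zeta_t-P\zeta\le-\alpha\ell^{-k}\zeta$ and $h\le\sup\zeta\le2h$. The height $h$ reaches $M$ within time $\ell_0^k/(kB)$. Choose $\ell_0$ so that this time is below $T/4$ and $\alpha\ell_0^{-k}>\beta_{2M}$. Then $\zeta$ satisfies (13) until $h=M$.

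*Joining the pieces.* The initial profile of $\zeta$ is positive and at most $2\delta/3$. Interpolate linearly from the constant $\delta$ to this profile over a short time $\tau$. Then $\eta_t\le-\delta/(3\tau)$, while the other terms of (13) are bounded independently of $\tau$. So (13) holds for small $\tau$. Continuing with $\zeta$ completes the proof of Theorem 5. ∎
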